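# The exact error of recursive estimation for hidden Markov mixtures with many weak exponential family features

Claude

*Autonomous unpublished manuscript*

## Abstract

Titterington's recursive estimator and its relatives discard each observation soon after using it. We determine the best error possible under this restriction for finite mixtures and hidden Markov models with $d$ conditionally independent features from an arbitrary regular exponential family. The feature parameters lie within $O(d^{-1/2})$ of a known value and are i.i.d. from a known compactly supported prior. The hidden chain is irreducible and aperiodic with known law, and the sample size is proportional to $d$. As $d\to\infty$, a matrix differential equation gives the smallest error attainable in one pass with $o(d^2)$ bits of memory, for every continuous loss averaged over the features. A quasi-Bayes recursion with bounded lag and $O(d\log d)$ bits comes arbitrarily close to this error. Under a nondegeneracy condition, storing any fixed fraction of the data gives a strictly smaller mean squared error.

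*Keywords:* Recursive estimation; Incomplete data; Mixture model; Hidden Markov model; Regular exponential family; Bounded memory

## 1. Introduction

Mixture models and hidden Markov models are often fitted recursively, because the data arrive as a stream and are too many to keep. The saving in storage matters most when each observation has many features. One would then like to know how much accuracy is lost, and whether a better recursion could recover it.

Titterington (1984) introduced a recursion for incomplete data whose gain is the inverse of the complete-data information. Wang and Zhao (2006) studied its convergence to stationary points, and that of a MAP variant, for mixtures of exponential families. They left multinomial components and Markov regimes untreated, remarking that in the latter case the exact recursion needs all past data. Recursions that avoid this storage were given by Rydén (1997), Cappé (2011) and Le Corff and Fort (2013); see Cappé and Moulines (2009) for independent data. These works analyse particular algorithms in fixed dimension.

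When the sample size is proportional to the dimension, learning curves of on-line rules have been computed in statistical physics (cf. Van den Broeck and Reimann, 1996; Opper, 1998). The work closest to ours is Manoel et al. (2017). They analyse mini-batch message passing, including for Gaussian mixtures, and characterize the optimum among procedures that pass only coordinatewise marginals from one batch to the next. This does not exclude a better use of memory. Lower bounds for arbitrary uses of memory are known for parities (Raz, 2016), linear regression (Sharan et al., 2019; OpenAI, 2026) and several planted models (Dudeja and Hsu, 2024; Garg et al., 2026). They concern independent samples and give orders of magnitude for the sample size or the memory.

We find the exact limiting error of the best recursive estimator with $o(d^2)$ bits, for $n\approx\tau d$ observations of $d$ weak, conditionally independent features, with known prior and known law of the labels. The labels may be Markov dependent, and the features may come from any regular exponential family, including the multinomial. In this regime, keeping a vanishing fraction of the past is no better than running a simple quasi-Bayes recursion, whereas keeping a fixed fraction is strictly better in nondegenerate cases.

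For independent labels and normal features, our differential equation corresponds to the small-batch limit of Manoel et al. (2017). The main contribution is the lower bound over all uses of memory. Its proof borrows random pinning (Montanari, 2008; Raghavendra and Tan, 2012), the conditional score of a compressed sample (cf. Barnes et al., 2020), posterior replicas from statistical physics, and Lindeberg's replacement method.

Section 2 describes the model and derives the recursion. Section 3 proves the lower bound, its attainment, and the gain from storage. Section 4 concludes.

## 2. The model and a recursive estimator

Let $\nu$ be a probability measure on $\mathbb R^p$ with mean zero and identity covariance, whose cumulant function $\varphi$ is finite near $0$. Put $p_\theta(y)=\exp(\theta\cdot y-\varphi(\theta))$. After an affine change of the sufficient statistic, every minimal regular exponential family has this form around any of its members. Examples are the Poisson, gamma and multinomial families, and the normal family with unknown mean and variance.

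Let $(g_t)$ be a stationary, irreducible, aperiodic Markov chain on $\{1,\dots,G\}$. Put $x_t=A_{g_t}$, where $A_1,\dots,A_G$ are $m\times p$ matrices. The unknown parameters $v_1,\dots,v_d$ are independent of the chain and i.i.d. from a prior $\pi$ on a compact set $\mathcal K\subset\mathbb R^m$. We observe $y_t=(y_{t1},\dots,y_{td})$ for $t\le n=\lfloor\tau d\rfloor$. Given the labels and the parameters, the $y_{ti}$ are independent with

$$y_{ti}\sim p_\theta\,d\nu,\qquad \theta=x_t^{\mathrm T}v_i/\sqrt d. \tag{1}$$

The objects $\nu,\pi,A_g$, the transition matrix and $\tau>0$ are known and fixed as $d\to\infty$.

If $m=Gp$ and $A_g^{\mathrm T}$ selects the $g$th group of $p$ coordinates, each state has its own parameter for each feature. Independent labels give a finite mixture. The scale $d^{-1/2}$ keeps the divergence between components bounded, so that the labels remain uncertain.

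**Definition.** A recursive estimator with $M$ bits has states $S_t=f_t(S_{t-1},y_t,U)\in\{0,1\}^M$ and outputs $(\hat a_1,\dots,\hat a_d)$ as a function of $(S_n,U)$. Here $S_0$ is fixed, $U$ is an independent random seed, and the functions are arbitrary measurable maps. Its loss is

$$\mathcal L=\frac1d\sum_{i=1}^d\ell(v_i,\hat a_i),$$

where $\ell$ is continuous on $\mathcal K\times\mathcal A$ and $\mathcal A$ is a compact metric space of actions.

The answer involves two Gaussian experiments that do not depend on $d$. Below, $w$ and $w_t$ are independent arrays of standard normal variables.

For an $m\times m$ matrix $R\succeq0$, the experiment $\mathcal G(R)$ observes $\xi=Rv+R^{1/2}w$, where $v\sim\pi$. The posterior is proportional to

$$\exp(\xi\cdot v-\tfrac12v^{\mathrm T}Rv)\,\pi(dv). \tag{2}$$

Denote its mean by $\bar v(\xi,R)$, put $Q(R)=E[\bar v\bar v^{\mathrm T}]$, and let $\mathcal B(R)$ be the Bayes risk for $\ell$. Independent observations of $v$ through $\mathcal G(R_1)$ and $\mathcal G(R_2)$ are together equivalent to $\mathcal G(R_1+R_2)$.

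For $Q\succeq0$, the second experiment observes $h_t=Qx_t+Q^{1/2}w_t$ for all $t\in\mathbb Z$. The log-likelihood of the value $x$ at time $t$ is

$$\langle h_t,x\rangle-\tfrac12\langle x,Qx\rangle. \tag{3}$$

Put $\Phi(Q)=E[\bar x_0\bar x_0^{\mathrm T}]$, where $\bar x_0=E[x_0\mid(h_t)_{t\in\mathbb Z}]$. We also need two versions for a window of length $L$:

$$\Phi_L^\pm(Q)=\frac1L\sum_{t=1}^LE[\bar x_t^\pm\bar x_t^{\pm\mathrm T}],$$

where $\bar x_t^-=E[x_t\mid h_1,\dots,h_L]$ and $\bar x_t^+=E[x_t\mid h_1,\dots,h_L,g_0,g_L]$.

The optimal error will be $\mathcal B(R(\tau))$, where

$$R'(s)=\Phi\big(Q(R(s))\big),\qquad R(0)=0. \tag{4}$$

We now construct the recursion. If the labels were known, the posterior of $v_i$ would be approximately (2), with $\xi=d^{-1/2}\sum_tx_ty_{ti}$ and $R=d^{-1}\sum_tx_tx_t^{\mathrm T}$. This $R$ is the complete-data information behind Titterington's gain. As in quasi-Bayes learning (cf. Smith and Makov, 1978; Huo and Lee, 1997; Opper, 1998), we keep the form (2) and update its hyperparameters. We replace $x_t$ by an estimate computed from the other features, and reduce $R$ accordingly.

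Choose integers $J,L$, and put $\varepsilon=\tau/J$. Divide the stream into $J$ blocks of $L\lfloor n/(JL)\rfloor$ observations, ignoring the remainder, and divide each block into windows of length $L$. Define

$$R_0=0,\qquad Q_j=Q(R_j),\qquad R_{j+1}=R_j+\varepsilon\Phi_L^-(Q_j).$$

Start with all $\xi_i=0$. At the beginning of block $j=0,\dots,J-1$, set $\hat v_i=\bar v(\xi_i,R_j)$. After each window, compute

$$h_t^{(i)}=\frac1{\sqrt d}\sum_{i'\ne i}\hat v_{i'}y_{ti'}^{\mathrm T},\qquad
\xi_i\leftarrow\xi_i+\frac1{\sqrt d}\sum_{t\text{ in the window}}\check x_t^{(i)}y_{ti}. \tag{5}$$

Here $\check x_t^{(i)}$ is the forward–backward posterior mean of $x_t$ on the window, computed from the stationary initial law and (3), with $h_t=h_t^{(i)}$ and $Q=Q_j$. The final action $\hat a_i$ is a function of $\xi_i$.

## 3. Optimality results

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, KL for relative entropy and MI for mutual information. We often use the entropy inequality

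$$E_Pf\le\mathrm{KL}(P\,\|\,P')+\log E_{P'}e^f. \tag{6}$$

Two lemmas precede the theorems.

**Lemma 1.** *The maps $Q$ and $\Phi$ are bounded, nondecreasing for $\preceq$, and Lipschitz on bounded sets. Hence (4) has a unique solution. The risk $\mathcal B$ is continuous. On bounded sets,*

$$\Phi_L^-\preceq\Phi\preceq\Phi_L^+\preceq\Phi_L^-+(C/L)\,\mathrm{Id}.$$

**Proof.** Boundedness is clear. Monotonicity and the first two inequalities follow from Jensen's inequality and the Markov property.

Choose $r$ such that all $r$-step transition probabilities are positive. Given $h=(h_1,\dots,h_L)$, the labels form an inhomogeneous Markov chain. Its kernel from $t$ to $t+r$ is proportional to $K(g,g')\beta(g')$, where $K$ sums the weights of paths of length $r$ and $\beta$ is the backward variable. By (3),

$$\min K/\max K\ge c\exp\Big(-C\sum_{u=t+1}^{t+r}|w_u|\Big).$$

The right side is therefore a Doeblin constant for this kernel, and these constants are independent over disjoint stretches. The same argument applies backwards in time, and after conditioning on an end label. Thus, for some $\rho<1$ independent of $L$,

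$$E|\mathrm{Cov}(x_t,x_u\mid h)|\le C\rho^{|t-u|},\qquad E|\bar x_t^+-\bar x_t^-|\le C(\rho^t+\rho^{L-t}).$$

The second bound gives the last inequality of the lemma.

Suppose a bounded vector $z$ is observed in Gaussian noise with precision $\Lambda+s\Lambda_1$, where $\Lambda,\Lambda_1\succeq0$. Its posterior mean $\bar z$ and covariance $\Sigma$ satisfy the standard identity (cf. Payaró and Palomar, 2009)

$$\frac{d}{ds}E[\bar z\bar z^{\mathrm T}]=E[\Sigma\Lambda_1\Sigma]. \tag{7}$$

Hence $Q$ is Lipschitz along increasing segments. By the covariance bound, so is $\Phi_L^-$, uniformly in $L$, and therefore so is $\Phi$. Arbitrary arguments $R_1,R_2$ are compared through their common upper bound $R_1+\|R_1-R_2\|\mathrm{Id}$.

Finally, the laws in $\mathcal G(D)$ are within $C\|D\|^{1/2}$ of one another in total variation. Adding this experiment changes $\mathcal B$ by at most $C\|D\|^{1/2}$, which proves continuity. □

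The next lemma shows that a weak experiment affects a convex function of the posterior, to leading order, only through the covariance of its score.

**Lemma 2.** *Let $v$ have a law $\mu$ on $\mathcal K^k$, let $u(v)$ be a bounded vector with mean $\bar u$, and let $F$ be convex and $C^3$. Given $v$, let $W$ have density $\Lambda_v$ with respect to a law $P_0$. Suppose that, for some vector $s(W)$ and all $v$,*

$$\|\Lambda_v-1\|_4+\|s\|_4\le C\sqrt\varepsilon,\qquad\|\Lambda_v-1-s\cdot v\|_2\le C\varepsilon, \tag{8}$$

*where the norms are taken under $P_0$. Then, uniformly in $\mu$,*

$$EF(E[u\mid W])=F(\bar u)+\tfrac12E_0[s^{\mathrm T}H_\mu s]+O(\varepsilon^{3/2}).$$

*The matrix $H_\mu=B^{\mathrm T}\nabla^2F(\bar u)B$, with $B=\mathrm{Cov}_\mu(u,v)$, is positive semidefinite and uniformly bounded.*

**Proof.** Put $\lambda=\int\Lambda_v\,d\mu$ and $D=\int(u-\bar u)(\Lambda_v-1)\,d\mu$. Then $E[u\mid W]=\bar u+D/\lambda$, and the required expectation is $E_0[\lambda F(\bar u+D/\lambda)]$. We have

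$$\lambda F(\bar u+D/\lambda)=\lambda F(\bar u)+\nabla F(\bar u)\cdot D+\tfrac12D^{\mathrm T}\nabla^2F(\bar u)D+O\big((|D|+|\lambda-1|)^3\big).$$

For $\lambda\ge1/2$ this is Taylor's formula. For $\lambda<1/2$ it holds because $D/\lambda$ is bounded. Now use $E_0\lambda=1$, $E_0D=0$, $\|D\|_4+\|\lambda-1\|_4=O(\sqrt\varepsilon)$ and $\|D-Bs\|_2=O(\varepsilon)$. □

**Theorem 1** (*Lower bound for all recursive estimators*). *In the model of Section 2, every sequence of recursive estimators with $M=o(d^2)$ bits satisfies*

$$E\big(\mathcal B(R(\tau))-\mathcal L\big)_+\to0\qquad\text{as }d\to\infty.$$

*In particular, $\liminf E\mathcal L\ge\mathcal B(R(\tau))$.*

**Proof.** We split the labels of a block into a part predictable from the data and a residual. Steps 1–3 show that the memory retains almost none of the score carried by the residual. Steps 4 and 5 then replace the blocks, one at a time, by Gaussian experiments.

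Fix $\eta\in(0,1)$. Choose $L$ such that $\Phi_L^+(Q)\preceq\Phi(Q)+\eta\,\mathrm{Id}$ whenever $\|Q\|\le\max_{\mathcal K}|v|^2$. Let $J$ be large, $\varepsilon=\tau/J$ and $b=L\lceil n/(JL)\rceil$, so that $b/d\to\varepsilon$. The estimator ignores observations after time $n$.

Constants $C,c$ do not depend on $\varepsilon$, $d$, the block or the estimator, and $d$ is taken large for each $\varepsilon$. We write $o_*(1)$ for a quantity that vanishes, uniformly over blocks, when first $d\to\infty$ and then $\varepsilon\to0$.

Independently of everything else, draw a uniform permutation $\sigma$ of the features and a uniform integer $N\in\{0,\dots,\lfloor\sqrt\varepsilon d\rfloor\}$. Call the features $\sigma(1),\dots,\sigma(N)$ pinned. Let $T_j$ consist of

- $U$, $\sigma$, $N$ and the parameters of the pinned features;
- the boundary labels $g_0,g_L,g_{2L},\dots$;
- the states $S_b,S_{2b},\dots,S_{jb}$.

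Let $V$ have rows $v_i^{\mathrm T}$, and put $\hat V_j=E[V\mid T_j]$ and $\hat Q_j=\hat V_j^{\mathrm T}\hat V_j/d$.

In Steps 1–3 we fix $j<J$ and drop it from the notation. For the times $jb<t\le(j+1)b$, stack the $x_t^{\mathrm T}$ into a $bp\times m$ matrix $X$. Stack the observations into a $bp\times d$ matrix $Y$, with one column per feature. Given $T$, the windows of $X$ are independent of one another and of $V$. The next state $W=S_{(j+1)b}$ is a function of $(T,Y)$. Since $\varphi(\theta)=|\theta|^2/2+O(|\theta|^3)$,

$$\mathrm{KL}(P_{Y\mid X,V}\,\|\,\nu^{\otimes bd})\le Cb. \tag{9}$$

*Step 1: A plug-in law for the block.* Under $\tilde P$, given $T$, let $X$ have its true law, and generate $Y$ from (1) with $\hat V$ in place of $V$. We claim that

$$\kappa:=E\,\mathrm{KL}(P_{X,Y\mid T}\,\|\,\tilde P_{X,Y\mid T})=b\,o_*(1). \tag{10}$$

Put $c_{ii'}=(v_i-\hat v_i)\cdot(v_{i'}-\hat v_{i'})$. We first show that

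$$\frac1{d^2}\sum_{i,i'}E\big(E[c_{ii'}\mid T,X,Y]^2\big)=o_*(1). \tag{11}$$

Terms with a pinned index vanish, and diagonal terms contribute $O(1/d)$. It is therefore enough to treat a uniform pair of distinct unpinned indices.

Let $T^r$ denote $T$ with $N$ replaced by $r$. By the chain rule and (9),

$$\sum_r\mathrm{MI}(v_{\sigma(r+1)};Y\mid T^r,X)\le Cb.$$

Averaging over $N$ gives $\mathrm{MI}(v_{\sigma(N+1)},v_{\sigma(N+2)};Y\mid T,X)\le C\sqrt\varepsilon$. By Pinsker's inequality, $E[c_{ii'}\mid T,X,Y]-E[c_{ii'}\mid T]$ has mean square at most $C\sqrt\varepsilon$ for a uniform unpinned pair.

Next, the sequence $E|E[v_{\sigma(d)}\mid T^r]|^2$ is bounded. By orthogonality of martingale increments and the Cauchy–Schwarz inequality, its increment from $r$ to $r+1$ is at least

$$c\,E|\mathrm{Cov}(v_{\sigma(d)},v_{\sigma(r+1)}\mid T^r)|^2.$$

Averaging over $N$ shows that $E[c_{ii'}\mid T]$ has mean square $O(1/(\sqrt\varepsilon d))$. This proves (11).

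Now expand $\kappa$ by the chain rule over the $b$ observations, and use $\mathrm{KL}\le\log(1+\chi^2)$ for each. For parameters of size $O(d^{-1/2})$,

$$\int\frac{p_{\theta'}p_{\theta''}}{p_{\hat\theta}}\,d\nu=\exp\big((\theta'-\hat\theta)\cdot(\theta''-\hat\theta)+O(d^{-3/2})\big).$$

Let $V',V''$ be independent posterior draws given $T$, $X$ and the observations of the block before time $t$. Put $\Omega=(V'-\hat V)^{\mathrm T}(V''-\hat V)/d$. At time $t$, the quantity $1+\chi^2$ is the conditional expectation of $\exp(\langle x_tx_t^{\mathrm T},\Omega\rangle+O(d^{-1/2}))$. Since $\Omega$ is bounded, the corresponding term of $\kappa$ is at most $CE|\Omega|+O(d^{-1/2})$. Expanding $|\Omega|^2$ and applying Jensen's inequality bounds $E|\Omega|^2$ by the left side of (11). This proves (10).

*Step 2: The predictable part of the labels.* Put $\check X=\tilde E[X\mid T,Y]$, and let $h_t=d^{-1/2}\sum_i\hat v_iy_{ti}^{\mathrm T}$. Under $\tilde P$, the windows are independent given $T$, and the log-likelihood of $x$ at time $t$ is

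$$\langle h_t,x\rangle-\sum_i\varphi(x^{\mathrm T}\hat v_i/\sqrt d)=\langle h_t,x\rangle-\tfrac12\langle x,\hat Qx\rangle+O(d^{-1/2}).$$

Thus, on each window, $\check X$ is a bounded Lipschitz function of the $h_t$ of that window. By Lyapunov's central limit theorem, the bounded-Lipschitz distance between the $\tilde P$-law of $h_t$ given $(T,X)$ and that of $\hat Qx_t+\hat Q^{1/2}w_t$ tends to zero, uniformly in $\hat V$. The ergodic theorem for the pairs of boundary labels then gives

$$\tilde E[\check X^{\mathrm T}\check X/b\mid T]-\Phi_L^+(\hat Q)\to0\quad\text{in }L^1.$$

By Hoeffding's inequality, each entry $Z$ of $\check X^{\mathrm T}\check X/b$, centred at this conditional mean, satisfies $\tilde E[e^{cbZ^2}\mid T]\le2$. By (6), $EZ^2\le C(\kappa+1)/b$. Hence

$$E\big|\check X^{\mathrm T}\check X/b-\Phi_L^+(\hat Q)\big|=o_*(1). \tag{12}$$

Under $\tilde P$, given $(T,Y)$, the windows of $X-\check X$ are independent, bounded and centred. So $\tilde E[e^{\langle z,X-\check X\rangle}\mid T,Y]\le e^{C|z|^2}$ for every matrix $z$. Let $\Pi$ be an orthogonal projection of rank at most $r$. Taking $z=\sqrt{2c}\,\Pi w$, with $c$ small, and integrating over the Gaussian matrix $w$ gives

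$$\tilde E[e^{c|\Pi(X-\check X)|^2}\mid T,Y]\le e^{Cr}.$$

By (6) and the chain rule,

$$E|\Pi(X-\check X)|^2\le C(r+\kappa). \tag{13}$$

This remains true for random $\Pi$ that is conditionally independent of $X$ given $(T,Y)$.

*Step 3: The residual score is forgotten.* Put $e=Y^{\mathrm T}(X-\check X)/\sqrt d$ and $\bar e=E[e\mid T,W,X,V]$. We claim that

$$E|\bar e|=\sqrt b\,o_*(1). \tag{14}$$

This is the only step that uses the bound on $M$.

First, $E\|Y\|^2\le Cd$. Indeed, given $(X,V)$, the mean of $Y$ has squared Frobenius norm $O(b)$. The centred part splits into $p$ matrices, each with independent centred entries $z_{ti}$ having bounded moments. Latała (2005) bounds the expected operator norm of such a matrix by a constant times

$$\max_t\Big(\sum_iEz_{ti}^2\Big)^{1/2}+\max_i\Big(\sum_tEz_{ti}^2\Big)^{1/2}+\Big(\sum_{t,i}Ez_{ti}^4\Big)^{1/4}=O(\sqrt d).$$

The Efron–Stein inequality bounds the variance of the norm by $E\max_{t,i}(z_{ti}-z'_{ti})^2\le C\sqrt{bd}$, where $z'$ is an independent copy.

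Round the entries of $\check X$ to a grid of mesh $\varepsilon$, obtaining $X^\circ$. Replacing $\check X$ by $X^\circ$ changes $e$ by $O(\varepsilon\sqrt b)$ in expected norm.

Let $q=\lceil\varepsilon b\rceil$. Let $(X^\alpha,V^\alpha)$, $\alpha=1,\dots,q$, be conditionally i.i.d. given $(T,Y)$, with $(X^1,V^1)=(X,V)$. Let $\mathcal H$ be generated by $T,W,X^\circ$ and these replicas. Put $\bar Y=E[Y\mid\mathcal H]$ and $D^\alpha=X^\alpha-X^\circ$. Jensen's inequality and exchangeability give

$$E|\bar e|\le C\varepsilon\sqrt b+\frac1{q\sqrt d}\sum_{\alpha=1}^qE|\bar Y^{\mathrm T}D^\alpha|. \tag{15}$$

Put $\Delta=\mathrm{KL}(P_{Y\mid\mathcal H}\,\|\,\nu^{\otimes bd})$. By conditional independence, the replicas together carry at most $q\,\mathrm{MI}(X,V;Y\mid T)$ of information about $Y$ given $T$. Using (9) and the entropies of $W$ and $X^\circ$, we obtain

$$E\Delta\le C(q+1)b+M\log2+Cb\log(1/\varepsilon)\le C'qb.$$

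The last inequality holds for large $d$, because $qb\sim\varepsilon^3d^2$ and $M=o(d^2)$.

Let $\bar Y_0$ retain the entries of $\bar Y$ of modulus at most $\varepsilon^{-1/2}$, with the others set to zero. Given $\mathcal H$, apply (6) to $c\sqrt\varepsilon\langle\bar Y_0,Y\rangle$. As $\varphi(\theta)\le|\theta|^2$ near zero, for small $c$ this gives

$$c\sqrt\varepsilon\,|\bar Y_0|^2\le\Delta+c^2\varepsilon|\bar Y_0|^2.$$

The entries of $\bar Y$ have bounded sixth moments, so $E|\bar Y-\bar Y_0|^2\le C\varepsilon^2bd$. Consequently,

$$E|\bar Y|^2\le Cqb/\sqrt\varepsilon+C\varepsilon^2bd\le C\sqrt\varepsilon\,qd. \tag{16}$$

Let $\Pi_\alpha$ project onto the span of the columns of $D^1,\dots,D^\alpha$, with $\Pi_0=0$. Write

$$D^\alpha=(\Pi_\alpha-\Pi_{\alpha-1})D^\alpha+\Pi_{\alpha-1}D^\alpha.$$

The projections $\Pi_\alpha-\Pi_{\alpha-1}$ are mutually orthogonal, and $|D^\alpha|^2\le Cb$. By (16),

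$$\frac1q\sum_\alpha E|\bar Y^{\mathrm T}(\Pi_\alpha-\Pi_{\alpha-1})D^\alpha|^2\le\frac{Cb}{q}E|\bar Y|^2\le C\sqrt\varepsilon\,bd.$$

The projection $\Pi_{\alpha-1}$ has rank at most $mq$ and is conditionally independent of $X^\alpha$ given $(T,Y)$. Since $E\|\bar Y\|^2\le E\|Y\|^2\le Cd$, Eq. (13) gives

$$E|\bar Y^{\mathrm T}\Pi_{\alpha-1}D^\alpha|\le C\sqrt d\,(q+\kappa+\varepsilon^2b)^{1/2}=\sqrt{bd}\,o_*(1).$$

Substituting both bounds in (15) proves (14).

*Step 4: Replacing blocks by Gaussian experiments.* Define

$$\bar R_0=0,\qquad\Gamma_j=\Phi(Q(\bar R_j)+\eta\,\mathrm{Id})+\eta\,\mathrm{Id},\qquad\bar R_{j+1}=\bar R_j+\varepsilon\Gamma_j.$$

Let $\vartheta$ be the first $j\le J$ at which $\hat Q_j\preceq Q(\bar R_j)+\eta\,\mathrm{Id}$ fails, with $\vartheta=\infty$ if there is none. This is a stopping time for $(T_j)$. Put $T_j^*=T_{j\wedge\vartheta}$. By the choice of $L$,

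$$\Phi_L^+(\hat Q_j)\preceq\Gamma_j\quad\text{on }\{j<\vartheta\}. \tag{17}$$

Fix $k,u,F$ as in Lemma 2. Constants may now depend on $k$, $F$ and $\sup|u|$. Partition the features into groups $I$ of size $k$, ignoring a remainder of fewer than $k$.

Fix $j'\le J$. For $j\le j'$, let $\mathcal F_j^I$ be generated by $T_j^*$, all labels, the parameters outside $I$, and independent observations of each $v_i$, $i\in I$, through $\mathcal G(\varepsilon\Gamma_l)$ for $j\le l<j'$. Put

$$\Psi_j=\operatorname*{avg}_I\,EF(E[u(v_I)\mid\mathcal F_j^I]).$$

We claim that

$$\Psi_{j+1}\le\Psi_j+\varepsilon\,o_*(1),\qquad j<j'. \tag{18}$$

Condition on all the generators of $\mathcal F_j^I$ except the Gaussian observations with $l=j$. Let $\mu$ be the resulting law of $v_I$. Then $\mathcal F_j^I$ adds those Gaussian observations. The field $\mathcal F_{j+1}^I$ instead adds $W$ if $j<\vartheta$, and nothing otherwise.

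The Gaussian observations satisfy (8) with reference value $v_I=0$. Their quadratic term in Lemma 2 is

$$\tfrac12\varepsilon\,\mathrm{tr}\big(H_\mu(\mathrm{Id}_k\otimes\Gamma_j)\big)\ge0. \tag{19}$$

On $\{j<\vartheta\}$, let $P_0$ be the conditional law of $Y$ with $v_I$ replaced by $0$ in (1). The likelihood ratio of $Y$ is

$$\exp\Big(\zeta\cdot v_I-\sum_{i\in I}\sum_t\varphi(x_t^{\mathrm T}v_i/\sqrt d)\Big),\qquad\zeta=Y_I^{\mathrm T}X/\sqrt d,$$

where $Y_I$ consists of the columns in $I$, and $k\times m$ matrices are read as vectors. The double sum is $O(\varepsilon)$, and $E_0e^{z\cdot\zeta}\le e^{C\varepsilon|z|^2}$ for $|z|\le\varepsilon^{-1/2}$. Hence (8) holds for $Y$ with score $\zeta$. Taking conditional expectations, it holds for $W$ with $s=E_0[\zeta\mid W]$.

Let $\check X^I$ be $\check X$ computed with the columns $Y_I$ set to zero. The Lipschitz property in Step 2 gives

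$$|\check X-\check X^I|\le C|Y_I|/\sqrt d. \tag{20}$$

Write $\zeta=\check\zeta+e^I$, where $\check\zeta=Y_I^{\mathrm T}\check X^I/\sqrt d$, and put $s'=E_0[e^I\mid W]$. Under $P_0$, the features in $Y_I$ are i.i.d. from $\nu$ and independent of $\check X^I$. Thus $\check\zeta$ and $e^I$ have $L^4$ norms $O(\sqrt\varepsilon)$, and Jensen's inequality gives

$$E_0[s^{\mathrm T}H_\mu s]\le\mathrm{tr}\Big(H_\mu\big(\mathrm{Id}_k\otimes E_0[\check X^{I\mathrm T}\check X^I]/d\big)\Big)+C\sqrt\varepsilon\,\|s'\|_2. \tag{21}$$

The conditional law of $\check X^I$ does not depend on $v_I$. By (12) and (20), $E_0[\check X^{I\mathrm T}\check X^I]/d$ is therefore within $\varepsilon\,o_*(1)$ of $\varepsilon\Phi_L^+(\hat Q_j)$ in expected norm. By (17), half the trace in (21) is at most (19), up to an error of expected size $\varepsilon\,o_*(1)$.

For the last term of (21), write $\|s'\|_1=E_0[e^I\cdot f]$, where $f=s'/|s'|$, and $f=0$ if $s'=0$. Changing $P_0$ to the law with the true $v_I$ costs $O(\varepsilon)$, by (8) and the Cauchy–Schwarz inequality. Replacing $e^I$ by the rows $e_I$ of $e$ costs $CE|Y_I|^2/d=O(\varepsilon)$, by (20). Since $f$ is a function of $(T,W,X,V)$, Eq. (14) yields

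$$\operatorname*{avg}_IE\|s'\|_1\le\operatorname*{avg}_IE|\bar e_I|+C\varepsilon\le\frac{E|\bar e|}{\sqrt{\lfloor d/k\rfloor}}+C\varepsilon=\sqrt\varepsilon\,o_*(1).$$

The inequality $\|s'\|_2\le\|s'\|_1^{1/3}\|s'\|_4^{2/3}$ gives the same conclusion for $\|s'\|_2$. Lemma 2 now proves (18). Summing over blocks,

$$\Psi_{j'}\le\Psi_0+o_*(1). \tag{22}$$

*Step 5: From the comparison to the loss.* We show that, uniformly over $j'\le J$ and over $T_{j'}^*$-measurable estimators,

$$E\big(\mathcal B(\bar R_{j'})-\mathcal L\big)_+=o_*(1). \tag{23}$$

Choose a finite set $\mathcal A_0\subset\mathcal A$ to which actions can be rounded with a change of at most $1/k$ in $\ell$. For $a\in\mathcal A_0^k$, put

$$u_a(v_I)=\Big(\mathcal B(\bar R_{j'})-\frac1k\sum_{i\in I}\ell(v_i,a_i)\Big)_+.$$

Take $F(z)=\gamma^{-1}\log\sum_ae^{\gamma z_a}$, with $\gamma$ so large that $0\le F(z)-\max_az_a\le1/k$. By convexity of the positive part, the left side of (23) is at most $\Psi_{j'}+1/k+o(1)$.

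With probability at least $1-k\sqrt\varepsilon$, no feature in $I$ is pinned. The posterior given $\mathcal F_0^I$ is then that of $k$ independent copies of $\mathcal G(\bar R_{j'})$. Their minimal posterior losses $\beta_i$ are i.i.d. with mean $\mathcal B(\bar R_{j'})$. Posterior independence gives, for every $a$,

$$E[u_a\mid\mathcal F_0^I]\le\Big|\mathcal B(\bar R_{j'})-\frac1k\sum_{i\in I}\beta_i\Big|+\frac{\sup|\ell|}{\sqrt k}.$$

So $\Psi_0\le2\sup|\ell|/\sqrt k+1/k+o_*(1)$. Since $k$ is arbitrary, (22) implies (23).

It remains to remove the stopping. For a unit vector $z$, apply (23) to the loss $a^2-2a\,z\cdot v$ on a large interval of actions. Its Bayes risk is $-z^{\mathrm T}Q(R)z$. Take $\hat a_i=z\cdot E[v_i\mid T_{j'}^*]$. Optional stopping and conditional Jensen's inequality give

$$E\big(z^{\mathrm T}(\hat Q_{j'\wedge\vartheta}-Q(\bar R_{j'}))z\big)_+=o_*(1). \tag{24}$$

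Choose a set of indices $j'$, of size bounded independently of $\varepsilon$, such that each $j\le J$ has some $j'\ge j$ in the set with $\|Q(\bar R_{j'})-Q(\bar R_j)\|\le\eta/4$. Choose also a sufficiently fine finite net of unit vectors. If $\vartheta\le J$, the quadratic form in (24) exceeds $\eta/2$ for one of these indices and vectors. Markov's inequality gives $P(\vartheta\le J)=o_*(1)$.

Outside this event, the given estimator agrees with a $T_J^*$-measurable one. Hence (23) holds for it with $j'=J$. By Lemma 1 and Gronwall's inequality, $\|\bar R_J-R(\tau)\|=O(\varepsilon+\eta)$. Let $d\to\infty$, then $\varepsilon\to0$, then $\eta\to0$, and use the continuity of $\mathcal B$. □

**Remark.** Theorem 1 is a bound in probability. It therefore also holds for the smallest loss among finitely many functions of the final state, and in particular after the best relabeling of the components. If $Ev=0$ and $Ex_0=0$, the solution of (4) is $R\equiv0$. In that case no estimator with $o(d^2)$ bits improves asymptotically on a constant guess, however large the fixed ratio $\tau$ is.

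**Theorem 2** (*Optimality of the quasi-Bayes recursion*). *In the model of Section 2, for every $\eta>0$ there are $J$, $L$ and a final decision rule such that recursion (5), implemented with $O(d\log d)$ bits, satisfies*

$$P\big(\mathcal L\le\mathcal B(R(\tau))+\eta\big)\to1.$$

**Proof.** We show by induction that, after $j$ blocks, $(v_1,\xi_1)$ and $(v_2,\xi_2)$ converge jointly in law to two independent copies of $(v,\xi)$ in $\mathcal G(R_j)$. This is clear for $j=0$.

Assume it for $j$. The features are exchangeable, so empirical averages of bounded continuous functions of $(v_i,\xi_i)$ converge in probability. In particular, $d^{-1}\sum_i\hat v_iv_i^{\mathrm T}$ and $d^{-1}\sum_i\hat v_i\hat v_i^{\mathrm T}$ both tend to $Q_j$.

In the next block, compute $h_t$ and $\check x_t$ with features $1$ and $2$ both omitted. Given the past, the parameters and all labels, the windows are independent. By Lyapunov's theorem, the $h_t$ in a window are asymptotically distributed as $Q_jx_t+Q_j^{1/2}w_t$. Chebyshev's inequality and the ergodic theorem for the windows of labels give

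$$\frac1d\sum_t\check x_tx_t^{\mathrm T}\to D_j,\qquad\frac1d\sum_t\check x_t\check x_t^{\mathrm T}\to D_j,\qquad D_j=\varepsilon\Phi_L^-(Q_j), \tag{25}$$

in probability, where the sums run over the block.

For $i=1,2$, the Lipschitz property of the smoother gives $E\sum_t|\check x_t^{(i)}-\check x_t|^2=O(1)$. Neither estimate uses feature $i$ in this block. Conditioning on the other features therefore shows that replacing $\check x_t^{(i)}$ by $\check x_t$ changes the increment of $\xi_i$ by $O(d^{-1/2})$ in $L^2$.

Now condition on the past, the parameters, the labels and features $3,\dots,d$ of the block. The two modified increments are independent sums of independent terms. By (25) and Lyapunov's theorem, they are asymptotically normal with means $D_jv_i$ and covariance $D_j$. This completes the induction.

By Lemma 1, $R_J\to R(\tau)$ as $J,L\to\infty$. Choose them so that $\mathcal B(R_J)\le\mathcal B(R(\tau))+\eta/3$. The posterior (2) is continuous in $\xi$ in total variation. Hence some rule that is constant on finitely many cells, whose boundaries have limiting probability zero, has risk at most $\mathcal B(R_J)+\eta/3$. Its empirical loss converges in probability to that risk.

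The recursion stores $O(Ld)$ numbers. Clipping them at $\pm d$ and rounding to multiples of $d^{-3}$ preserves exchangeability and changes each block increment by $o(1)$ in probability. The induction is unaffected, and the memory is $O(d\log d)$ bits. □

**Theorem 3** (*Gain from storing a fixed fraction of the data*). *In the model of Section 2, let $0<\delta\le\tau$ and put*

$$R^\delta=R(\tau-\delta)+\delta R'(\tau).$$

*For every $\eta>0$, some estimator that keeps $O(d\log d)$ bits and at most $\delta d$ observations satisfies $\limsup E\mathcal L\le\mathcal B(R^\delta)+\eta$. Moreover, $R^\delta\succeq R(\tau)$. For squared error loss, $\mathcal B(R^\delta)<\mathcal B(R(\tau))$ provided that $R'(\tau-\delta)\ne R'(\tau)$ and $\pi$ is not supported in an affine hyperplane.*

**Proof.** Put $J'=\lfloor\delta/\varepsilon\rfloor$. Run (5) on the first $J-J'$ blocks and store the others.

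For each feature $i$ and each stored block, continue a copy of the recursion through the other $J'-1$ stored blocks, with feature $i$ deleted. Use the resulting estimates, with $Q=Q_{J-1}$, to compute $\check x_t^{(i)}$ on the omitted block. The proof of Theorem 2 conditions on all labels and does not need the blocks to be consecutive. So (25) holds on each stored block, with limit $D_{J-1}$.

Add $d^{-1/2}\sum_t\check x_t^{(i)}y_{ti}$, summed over all stored times, to the value of $\xi_i$ after $J-J'$ blocks. The coefficients do not involve the stored values of feature $i$. By the conditional central limit theorem, $(v_i,\xi_i)$ converges in law to the pair in $\mathcal G(R_{J-J'}+J'D_{J-1})$. This matrix tends to $R^\delta$ as $J,L\to\infty$. Choose the decision rule as in Theorem 2.

By Lemma 1, $R'$ is continuous and nondecreasing. Thus

$$R^\delta-R(\tau)=\int_{\tau-\delta}^\tau\big(R'(\tau)-R'(s)\big)\,ds\succeq0,$$

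and this matrix is nonzero if $R'(\tau-\delta)\ne R'(\tau)$. For squared error, with actions in the convex hull of $\mathcal K$, we have $\mathcal B(R)=E|v|^2-\mathrm{tr}\,Q(R)$. If $\pi$ is not supported in an affine hyperplane, every posterior covariance is positive definite. Eq. (7) then gives the strict inequality. □

**Remark.** Take $m=p=1$, independent labels $x_t=\pm1$ with equal probabilities, and any nondegenerate prior with nonzero mean. By (7), $R'$ is strictly increasing, so the conditions of Theorem 3 hold for all $\delta$. For Bernoulli features, the stored observations occupy at most $\delta d^2$ bits. Thus $o(d^2)$ in Theorem 1 cannot be replaced by $cd^2$ for any $c>0$.

## 4. Conclusion

For the mixtures and hidden Markov models of Section 2, the optimal limiting error of recursive estimation with $o(d^2)$ bits is $\mathcal B(R(\tau))$. The information that such an estimator can retain grows at the rate $\Phi(Q(R))$. This rate is at most the complete-data rate $E[x_0x_0^{\mathrm T}]$ used in Titterington's gain, and after standardization it is the same for every regular exponential family. Markov dependence enters only through the two-sided smoother that defines $\Phi$, and a bounded lag suffices for any fixed accuracy.

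The lower bound also applies to estimators that do not know the prior or the transition matrix. The recursion uses both, and we have not shown that they can be learned on line without loss. We also do not treat features that are dependent given the label, or a number of states that grows with $d$.
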